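# On the Price of Least Squares Weights in the Adaptive Fused Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurate the adaptive fused group lasso is when its weights come from the ordinary least squares (OLS) fit, that is, from the raw first differences of the series. For Gaussian noise we find the exact order of the $L_2$ error at the best tuning parameter, jointly in the length $n$, the dimension $p$, and the number and size of the changes. On any fixed non-constant step signal the mean squared error has order $(n\log n)^{-2/3}$, whereas uniform weights give $n^{-1}$ up to logarithms. For $\beta$-mixing noise and general weights, the exponent is determined by the lower tail of the weight distribution. Recovery of the change points is all or nothing. Above an explicit threshold on the jump size it is exact, under an angle condition when $p$ is large. Below the threshold, every tuning parameter gives a Hausdorff error of at least $n^{1-o(1)}/\sqrt p$.

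## 1 Introduction

Panels of economic, financial and genomic series often shift in mean at a few common dates. The fused group lasso [1] estimates such a panel by penalizing the Euclidean norms of its increments. Following the adaptive lasso [21], one may reweight each increment by an inverse power of a pilot estimate, in the hope of making the true changes cheaper than the false ones.

Song [17] states $L_2$ bounds for uniform weights, and a recovery theorem under abstract conditions on the weights. The empirical study there uses the weights $1/\beta_{OLS}^{\alpha}$, for which those conditions are not checked. With one parameter per observation, the OLS estimate of an increment is the observed difference $Y_{t+1}-Y_t$, which is informative but not consistent. The *goal* of this paper is to determine what these weights do to the estimator.

Much is known for uniform weights. For one series, the mean squared error is $O(n^{-2/3})$ on signals of bounded variation [10], and improves to $n^{-1}$, up to logarithms, on step signals [3], [6]. Bounds for the group version are in [20]. Exact recovery fails on staircases [12], [14], and holds for large jumps of alternating sign [15]. A single change in many series is treated in [1]. Work on adaptive weights uses a better pilot: either least squares with a growing number of replicates per date [13], or a first-stage fused estimator [2], [5], [9]. Raw differences have been analyzed as a detector in their own right [12], [16]. We know of no earlier rate or threshold for the estimator that uses them as weights.

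The contributions are the following. *First*, we find the exact order of the best attainable $L_2$ error. In fixed dimension, OLS weights reduce the estimator to the worst-case bounded variation rate, up to a logarithm, even when there is only one jump. A floor on the weights repairs this. *Second*, we find the error exponent for larger jumps, and for dependent noise with general weights. *Third*, we find the sharp threshold for exact recovery. When $p=n^{o(1)}$, it is the level at which the raw differences already reveal the changes. All lower bounds hold simultaneously over the tuning parameter.

The reason is that noise creates exceptionally small weights at scattered dates. A large penalty moves each fitted jump to such a date, and a small penalty fits the noise. The proofs use the taut string form of the optimality conditions [4], [10], the interpolating vector method of [3], [11], and a primal–dual witness [18]. Lemma 5 is a discrete, vector-valued counterpart of the energy bound in [8].

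Section 2 gives the model and assumptions, Section 3 the results, and Section 4 their bearing on applications. Proofs follow in the appendix.

## 2 Problem Setup

### 2.1 Problem Specification

We observe
$$Y_t=\mu_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n.$$
The change points are $\mathcal M^*=\{t:\mu_{t+1}\ne\mu_t\}=\{\tau_1<\dots<\tau_s\}$, with $s\ge1$. Put $\tau_0=0$, $\tau_{s+1}=n$, $\delta_k=\mu_{\tau_k+1}-\mu_{\tau_k}$, $e_k=\delta_k/\|\delta_k\|$ and $b=\min_k\|\delta_k\|$. These quantities and $p$ may depend on $n$. Throughout, for fixed $c_0,C_0>0$,
$$\Delta\overset{\rm def}=\min_{0\le k\le s}(\tau_{k+1}-\tau_k)\ge c_0n/s,\qquad \max_k\|\delta_k\|\le C_0b .$$

Given positive weights $w_t$, the estimator is
$$\hat\mu(\lambda)=\arg\min_\theta\ \frac12\sum_{t=1}^n\|Y_t-\theta_t\|^2+\lambda\sum_{t=1}^{n-1}w_t\|\theta_{t+1}-\theta_t\|. \tag{1}$$
Its set of change points is $\widehat{\mathcal M}(\lambda)$. Its loss and best loss are
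$$Q(\lambda)=\sum_{t=1}^n\|\hat\mu_t(\lambda)-\mu_t\|^2,\qquad Q^*=\inf_{\lambda\ge0}Q(\lambda).$$

We write "w.h.p." for "with probability tending to one as $n\to\infty$". The notation $X_n\asymp_Px_n$ means that $X_n/x_n$ and $x_n/X_n$ are both $O_P(1)$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

**Remark I:** This is the model of [17] with one constant basis function. As in [1], the initial level is not penalized. The infimum defining $Q^*$ is taken for each realization of the data, so a lower bound on $Q^*$ applies to every tuning rule.

#### 2.1.1 A Compact Representation

Let $S_t=\sum_{i\le t}\varepsilon_i$ and $U_t=\sum_{i\le t}(\hat\mu_i-Y_i)$, with $S_0=U_0=0$. The unique solution of (1) is characterized by the KKT conditions
$$U_n=0,\qquad \|U_t\|\le\lambda w_t,\qquad U_t=\lambda w_t\frac{\hat\mu_{t+1}-\hat\mu_t}{\|\hat\mu_{t+1}-\hat\mu_t\|}\ \text{ for }t\in\widehat{\mathcal M}. \tag{2}$$
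Define the energy of a path $V$ and the noise modulus by
$$\mathcal D(V)=\sum_t\|V_t-V_{t-1}\|^2,\qquad h=\max_{0\le a<a'\le n}\frac{\|S_{a'}-S_a\|}{\sqrt{a'-a}}.$$

For $a\le t\le a'$, put $x=(t-a)/(a'-a)$ and $q=\min(t-a,a'-t)$. The noise bridge over $[a,a']$ is $B_t=(1-x)(S_t-S_a)-x(S_{a'}-S_t)$, and it satisfies
$$\|B_t\|\le h\min\{\sqrt{a'-a},\,2\sqrt q\}. \tag{3}$$
If $\hat\mu-\mu$ is constant on $(a,a']$, then
$$U_t=(1-x)U_a+xU_{a'}-B_t. \tag{4}$$

### 2.2 Distributional Assumptions on the Noise and the Weights

Our main setting is the following.

**A1** The $\varepsilon_t$ are independent $N(0,I_p)$, and $w_t=\|Y_{t+1}-Y_t\|^{-\alpha}$ for a fixed $\alpha>0$.

For time series we replace A1 by two assumptions.

**A2** The quantities $p,s,\delta_1,\dots,\delta_s$ are fixed. The noise is a fixed, centered, strictly stationary sequence with all moments finite and $\liminf_n\mathsf E\|S_n\|^2/n>0$. Its $\beta$-mixing coefficients $\beta(t)$ decay faster than every power of $t$.

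**A3** For a fixed measurable $\varphi$, the weights $w_t=\varphi(Y_{t+1}-Y_t)$ lie in $(0,\infty)$ almost surely. The distribution function $F$ of $\varphi(\varepsilon_2-\varepsilon_1)$ is continuous. Its quantiles $W(z)=F^{-1}(e^{-z})$ satisfy, for some $g\in[0,\infty)$,
$$W(z)-W(z+1)=e^{-gz+o(z)}\qquad(z\to\infty).$$

**Remark II:** The smallest of $N$ weights is typically near $W(\log N)$, so $g$ measures how quickly successive records approach each other. Three examples are:

1. Scalar Gaussian ARMA noise with $\varphi(x)=(|x|+u)^{-\alpha}$, $u\ge0$, has $g=0$ and $W(\infty)=0$.
2. Scalar independent uniform noise with $\varphi(x)=|x|^{-\alpha}$ has $g=1/2$ and $W(\infty)>0$.
3. Independent $N(0,I_p)$ noise with the kernel weights $\varphi(x)=e^{-\vartheta\|x\|^2}$ of convex clustering [7] has $g=4\vartheta$ and $W(\infty)=0$.

## 3 Main Results and Their Implications

The Gaussian results are expressed through
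$$\rho=\sqrt{p\log n}+\log n,\qquad \kappa(y)=\tfrac12\{y-p\log(1+y/p)\},\qquad r_n=\frac{\kappa(b^2/2)}{\log n}.$$
Roughly, the raw difference at the weakest change is as large as the largest of $n^{r_n}$ pure noise differences. By Lemma 4, $r_n\to0$ exactly when $b^2=o(\rho)$, and $r_n\asymp1$ exactly when $b^2\asymp\rho$.

### 3.1 $L_2$ Rates

**Theorem 1** (Exact rate)**.** *Assume A1, $b^2=o(\rho)$, and $nb^2\ge n^{\eta_0}sp\rho^2$ for a fixed $\eta_0>0$.*

*(a) We have*
$$Q^*\asymp_P\mathcal E\overset{\rm def}=\Big(\frac{n\,s^2b^2p^2}{\rho^2}\Big)^{1/3},$$
*and a deterministic $\lambda$ attains this order. Moreover $\mathcal E\ge n^{\eta_0/3}sp$.*

*(b) If the weights are replaced by $w_t=1$, or by the floored weights*
$$w_t=\max\big\{1,\ (\|Y_{t+1}-Y_t\|/\sqrt{2p})^{-\alpha}\big\}, \tag{5}$$
*then $Q(\sqrt{np/s})=O_P\{s(p+\log n)\log n\}$.*

For larger jumps we use the following regime.

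**B1** The number $s$ is fixed, $\log p/\log n\to\nu\in[0,2)$, and $r_n\to r\in[0,\infty)$.

**Theorem 2** (Large jumps)**.** *Assume A1 and B1 with $r>0$, and put $\bar r=\max(r,1/3)$. Then, in probability,*
$$\frac{\log Q^*}{\log n}\longrightarrow\max\Big\{\nu,\ \frac{1+\nu-\bar r}{2}\Big\}.$$

**Theorem 3** (Dependent noise and general weights)**.** *Assume A2 and A3. Put*
$$\psi=\frac1{3+2g}\ \text{ if }W(\infty)>0,\qquad \psi=\frac{1+2g}{3+4g}\ \text{ if }W(\infty)=0.$$
*For every $\eta>0$,*
$$\mathrm P(Q^*>n^{\psi+\eta})\to0,\qquad \mathrm P\big(Q^*<n^{\psi-\eta},\ \max_kw_{\tau_k}>W(\infty)\big)\to0 .$$

**Remark III:** For fixed $p$, Theorem 1 gives $Q^*/n\asymp_P(sb)^{2/3}(n\log n)^{-2/3}$, for every fixed $\alpha>0$. The total variation of $\mu$ has order $sb$. The step structure therefore gains only a logarithm over the bounded variation rate.

For $\nu=0$, the exponent in Theorem 2 stays at $1/3$ until $r=1/3$, then equals $(1-r)/2$, and vanishes only at $r=1$.

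The three examples of Remark II have exponents $1/3$, $1/4$ and $(1+8\vartheta)/(3+16\vartheta)$. The last is polynomially worse than the bounded variation rate. The condition $\max_kw_{\tau_k}>W(\infty)$ is automatic when $W(\infty)=0$. Otherwise it excludes the event that every true change has a weight at or below all those that noise can produce.

### 3.2 Recovery of Change Points

Let $d_H$ denote the Hausdorff distance, taken to be infinite if one set is empty. The following condition excludes staircases.

**B2** $\langle e_k,e_{k+1}\rangle\le1-c_0$ for $1\le k<s$.

**Theorem 4** (All or nothing)**.** *In (a) and (b), assume A1 and B1, and put $r^*=1-\nu/2$.*

*(a) If $r<r^*$, then for every $\eta>0$, w.h.p.,*
$$d_H\big(\widehat{\mathcal M}(\lambda),\mathcal M^*\big)\ge n^{r^*-\eta}\quad\text{for all }\lambda\ge0 .$$

*(b) If $r>r^*$, and either B2 holds or $\nu=0$, then a deterministic $\lambda$ gives $\widehat{\mathcal M}(\lambda)=\mathcal M^*$ w.h.p.*

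*(c) For the noise of A1 with $w_t=1$, fixed $s$ and B2, the conclusion of (b) holds whenever $b^2/(1+p/n)\to\infty$.*

**Remark IV:** In terms of the jump size, the threshold is
$$b^2\sim4\log n\quad\text{if }p=o(\log n),\qquad\quad b^2\sim4\sqrt{p\log(n/\sqrt p)}\quad\text{if }p/\log n\to\infty .$$
When $r>1$, Lemmas 3 and 4 show that the $s$ largest raw differences are w.h.p. at the true change points; compare [16]. So for $\nu=0$, solving (1) does not lower the threshold for exact recovery.

Under B2, throughout the range $1+p/n\ll b^2\ll\rho$, uniform weights recover every date exactly while OLS weights err by at least $n^{1-o(1)}/\sqrt p$. Part (b) also shows a benefit of OLS weights: for $\nu=0$, they recover staircases once $r>1$. Part (c), which is in the spirit of [1] and [15], serves as the benchmark.

## 4 Implications for Empirical Studies

The panel in [17] has $n=528$ and $p=131$. Solving $\kappa(b^2/2)=\log(n/\sqrt p)$ gives $b^2\approx100$. This is a root mean square jump of about $0.87$ noise standard deviations per series. The figure is only indicative, since the threshold is asymptotic and assumes independent Gaussian noise. Also, [17] computes a group LARS approximation, whereas our results concern the exact minimizer. We have not reanalyzed the data.

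The results also indicate which safeguard matters. Adding a constant to $|Y_{t+1}-Y_t|$ caps the weights from above, and by the first example of Remark II it leaves the exponent at $1/3$. The floor (5) removes the fluctuations among the smallest weights and restores the fast rate.

## Appendix: Proofs

All four proofs draw on deterministic bounds and on probability estimates, which we give first.

### Non-probability part

Write $Q(a,a']=\sum_{a<t\le a'}\|\hat\mu_t-\mu_t\|^2$ and $m_k(\ell)=\min\{w_t:|t-\tau_k|\le\ell\}$.

**Lemma 1.** *The following hold for every $\lambda\ge0$.*

*(i) For $1\le a<a'<n$, $\ \sqrt{(a'-a)Q(a,a']}\ge\|S_{a'}-S_a\|-\lambda(w_a+w_{a'})$.*

*(ii) For integers $1\le\ell\le\ell'<\Delta/2$ and $\gamma_k=m_k(\ell)-m_k(\ell')$,*
$$Q(\tau_k-\ell',\tau_k+\ell']\ge\min\Big\{\frac{\ell b^2}2,\ \Big(\frac{\lambda\gamma_k}{\sqrt{2\ell'}}-h\Big)_+^2\Big\}.$$

*Proof.* We have $U_{a'}-U_a+S_{a'}-S_a=\sum_{a<t\le a'}(\hat\mu_t-\mu_t)$. Cauchy–Schwarz and (2) give (i).

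For (ii), suppose first that no fitted change point lies within $\ell$ of $\tau_k$. Then $\hat\mu$ is constant on $(\tau_k-\ell,\tau_k+\ell]$, which costs at least $\ell b^2/2$. Otherwise let $t$ be such a point, and let $t'$ attain $m_k(\ell')$. By (2) and the same identity,
$$\lambda\gamma_k\le\|U_t\|-\|U_{t'}\|\le\sqrt{2\ell'}\big\{Q(\tau_k-\ell',\tau_k+\ell']^{1/2}+h\big\}.\qquad\square$$

For the upper bound we need a grid. Start from $[0,n]$. Bisect an interval $I=[a,a']$ of length $|I|=a'-a\ge2$ at $\lfloor(a+a')/2\rfloor$ whenever $|I|>\operatorname{dist}(I,\mathcal M^*)$, and repeat. Each generation has $O(s)$ such intervals. The resulting grid $\Gamma_0$ therefore has $O(s\log n)$ points, and it contains $\mathcal M^*$. If $\tilde S$ interpolates $S$ linearly on any grid containing $\Gamma_0$, then (3) gives
$$\|S_t-\tilde S_t\|\le h\sqrt{\operatorname{dist}(t,\mathcal M^*)}. \tag{6}$$

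**Lemma 2.** *Let $\tilde S$ be such an interpolation, with $\|S_t-\tilde S_t\|\le\lambda w_t$ for $1\le t<n$. Let $1\le\ell<\Delta/2$ be an integer, and let $J$ be the largest integer with $2^J\ell<\Delta/2$. Put $m_{kj}=m_k(2^j\ell)$, let $t_k$ attain $m_{k0}$, and put $d_k=|t_k-\tau_k|$. Then*
$$Q(\lambda)\le C\Big[\mathcal D(\tilde S)+sh^2\log n+\sum_{k=1}^s\Big\{d_kb^2+\lambda^2\sum_{j<J}\frac{(m_{kj}-m_{k,j+1})^2}{2^j\ell}+\frac{\lambda^2m_{kJ}^2}{\Delta}\Big\}\Big].$$

*Proof.* Take any $\theta$, and any path $V$ with $V_0=V_n=0$ and $\|V_t\|\le\lambda w_t$. Let $P$ denote the penalty in (1), write $\nabla V_t=V_t-V_{t-1}$, and set
$$H=P(\theta)-\sum_t\langle V_t,\theta_{t+1}-\theta_t\rangle=P(\theta)+\langle\nabla V,\theta\rangle .$$
Optimality gives $P(\theta)\ge P(\hat\mu)+\langle Y-\hat\mu,\theta-\hat\mu\rangle$. Also $P(\hat\mu)\ge-\langle\nabla V,\hat\mu\rangle$. Hence
$$2H\ge2\langle\mu-\hat\mu,\theta-\hat\mu\rangle+2\langle\varepsilon+\nabla V,\theta-\hat\mu\rangle .$$
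The first term equals $Q+\|\theta-\hat\mu\|^2-\|\theta-\mu\|^2$. The second is at least $-\mathcal D(S+V)-\|\theta-\hat\mu\|^2$. Thus
$$Q\le\|\theta-\mu\|^2+\mathcal D(S+V)+2H. \tag{7}$$

We now choose $V$. Put $a_0=0$ and $a_j=2^{j-1}\ell$ for $j\ge1$. Let $f_k$ be the piecewise linear function with $f_k(a_j)=\lambda m_{kj}$ for $0\le j\le J$ and $f_k=0$ on $[a_{J+1},\infty)$. Then $f_k(|t-\tau_k|)\le\lambda w_t$. Since $a_{j+1}-a_j\ge2^{j-1}\ell$ and $2^J\ell\ge\Delta/4$,
$$\mathcal D(f_k)\le2\lambda^2\sum_{j<J}\frac{(m_{kj}-m_{k,j+1})^2}{2^j\ell}+\frac{8\lambda^2m_{kJ}^2}{\Delta}.$$
Define
$$T_t=\sum_k\big(f_k(|t-\tau_k|)-h\sqrt{|t-\tau_k|}\big)_+e_k,\qquad V=T-S+\tilde S .$$
The summands have disjoint supports. The bound $\|V_t\|\le\lambda w_t$ follows from (6) where $T_t\ne0$, and from the hypothesis elsewhere. Since $\sum_{d\le n}(\sqrt d-\sqrt{d-1})^2\le1+\log n$,
$$\mathcal D(S+V)\le2\mathcal D(\tilde S)+C\sum_k\mathcal D(f_k)+Csh^2\log n .$$

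Let $\theta$ be $\mu$ with each jump $\delta_k$ moved to $t_k$. Then $\|\theta-\mu\|^2=\sum_kd_k\|\delta_k\|^2$. By (6) and Cauchy–Schwarz,
$$H\le\sum_k\|\delta_k\|\{f_k(0)-f_k(d_k)+2h\sqrt{d_k}\}\le\sum_k\|\delta_k\|\sqrt{d_k}\,\{\mathcal D(f_k)^{1/2}+2h\}.$$
Substitute these bounds in (7) and use $2xy\le x^2+y^2$. $\square$

### Probability part

We express the weights through *scores* $Z_t$, so that a high score means a small weight.

Under A3, put $Z_t=-\log F(w_t)$ for $t\notin\mathcal M^*$.

Under A1, put $R_t=\|Y_{t+1}-Y_t\|^2/2$, $G(x)=-\log\mathrm P(\chi_p^2>x)$ and $Z_t=G(R_t)$ for all $t$. After a deterministic rescaling of $\lambda$, we may take $w_t=\{R_t/(p+\log n)\}^{-\alpha/2}$. Define $W$ by $w_t=W(Z_t)$.

In both settings $W$ is nonincreasing. For $t\notin\mathcal M^*$, the score $Z_t$ is standard exponential and $w_t=W(Z_t)$ almost surely. The hypotheses of each theorem imply $\Delta\to\infty$, which we assume below.

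**Lemma 3.** *Assume A1, or A2 and A3. Fix $c,\eta\in(0,1)$.*

*(i) W.h.p., $h^2\le C(p+\log n)$ under A1, and $h\le n^\eta$ under A2.*

*(ii) The largest score $M$ in a deterministic set of $N$ dates outside $\mathcal M^*$ satisfies $\mathrm P(M>\log N+x)\le e^{-x}$. Under A1, also $\mathrm P(M<\log N-x)\le\exp(-e^x/2)$. In particular, w.h.p. $Z_t\le2\log n$ for all $t\notin\mathcal M^*$.*

*(iii) W.h.p., every run of $N\ge n^c$ consecutive dates contains some $t\notin\mathcal M^*$ with $Z_t\ge(1-\eta)\log N$.*

*Proof.* Under A1, (i) follows from $\mathrm P(\chi^2_p>2p+3x)\le e^{-x}$ and a union bound.

Under A2 we use Theorem 1 of [19]. It states that a centered, strictly stationary real sequence $X_i$ satisfies $\mathsf E|X_1+\dots+X_N|^v\le CN^{v/2}$, for $v>2$, provided that for some $u>0$ we have $\mathsf E|X_1|^{v+u}<\infty$ and $\sum_ii^{v/2-1}\alpha_{\rm mix}(i)^{u/(v+u)}<\infty$. The strong mixing coefficients $\alpha_{\rm mix}$ are bounded by the $\beta$-mixing ones. Therefore
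$$\mathsf E\|S_N\|^v\le C_vN^{v/2}\quad\text{for all }v>2. \tag{8}$$
This gives $\mathrm P(h>n^\eta)\le C_vn^{2-v\eta}$, and hence (i).

The first bound in (ii) is a union bound. For the second, at least $N/2$ of the dates have the same parity, and their scores are independent.

Under A1, (iii) follows from (ii) and a union bound over the runs. Under A2, choose about $N^{1-\eta/2}/2$ dates outside $\mathcal M^*$ in the run, at least $N^{\eta/2}$ apart. The probability that all their scores are too small is at most $\exp(-N^{\eta/2}/3)+N\beta(\lfloor N^{\eta/2}\rfloor-1)$. This is smaller than every power of $n$, so the union bound applies again. $\square$

**Lemma 4.** *Assume A1.*

*(i) For $u>0$, $\ c\min(u,u^2)\le\kappa(u\rho)/\log n\le C\max(u,u^2)$.*

*(ii) For fixed $0<c_1<c_2$, uniformly over $c_1\log n\le z\le c_2\log n$,*
$$W(z)\asymp1,\qquad -W'(z)\asymp1/\rho .$$

*(iii) If $b^2=O(\rho)$, then for every $\eta>0$,*
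$$\max_k\mathrm P\big(|Z_{\tau_k}-\kappa(\|\delta_k\|^2/2)|>\eta\log n\big)\to0.$$

*Proof.* Since $\kappa'(y)=y/\{2(p+y)\}$, we have $\kappa(y)\asymp y^2/(p+y)$. Also $p+\rho\asymp p+\log n$ and $\rho^2\asymp(p+\rho)\log n$. This proves (i).

Let $\pi_p$ be the $\chi_p^2$ density, and let $x=p+y$ with $y\asymp\rho$. Then
$$\frac1{G'(x)}=\int_0^\infty\frac{\pi_p(x+v)}{\pi_p(x)}\,dv=\int_0^\infty(1+v/x)^{p/2-1}e^{-v/2}\,dv\le\frac{2x}y .$$
For large $n$ we have $y\ge2$ and $y^2\ge x$. On $0\le v\le x/y$, the logarithmic derivative of the integrand is then at least $-3y/(2x)$. So the integral is at least $e^{-3/2}x/y$, and $xG'(x)\asymp\rho$.

Stirling's formula gives $x\pi_p(x)\asymp\sqrt p\,e^{-\kappa(y)}$. Since $e^{-G}=\pi_p/G'$ and $1\le\rho/\sqrt p\le2\log n$,
$$G(p+y)=\kappa(y)+O(\log\log n)\qquad\text{for }y\asymp\rho. \tag{9}$$
By (i), (9) and monotonicity, $z\asymp\log n$ implies that $x=G^{-1}(z)$ satisfies $x-p\asymp\rho$. Hence $W(z)\asymp1$ and $-W'(z)=\alpha W(z)/\{2xG'(x)\}\asymp1/\rho$.

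For (iii), $R_{\tau_k}$ has mean $p+\|\delta_k\|^2/2$ and variance $2p+2\|\delta_k\|^2=o(\rho^2)$. By (i), (9) and monotonicity, $G(p+y)=\kappa(y_+)+o(\log n)$ uniformly over $-p\le y\le C\rho$. On $[0,C\rho]$ we have $\kappa'=O(\log n/\rho)$. Chebyshev's inequality finishes the proof. $\square$

**Lemma 5.** *Under A1, for deterministic $u>0$, there is a random grid containing $\Gamma_0$ whose interpolation satisfies $\max_t\|S_t-\tilde S_t\|\le u$ and*
$$\mathsf E\,\mathcal D(\tilde S)\le C(np^2/u^2+sp\log n).$$

*Proof.* In the construction of $\Gamma_0$, also bisect $I$ whenever the largest norm $B_I^*$ of its noise bridge exceeds $u$. The uniform bound then holds by construction.

The initial energy is $\chi_p^2$. Bisecting $I$ adds $\xi_I$, the squared norm of the normalized contrast between the noise averages on its two parts, and $\xi_I\sim\chi^2_p$. The bisections that define $\Gamma_0$ thus contribute $O(sp\log n)$ in expectation.

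Doob's inequality gives $\mathsf E(B_I^*)^8\le C(p|I|)^4$. By Cauchy–Schwarz and Markov's inequality,
$$\mathsf E\big[\xi_I\mathbf 1\{B_I^*>u\}\big]\le Cp\min\{1,(p|I|/u^2)^2\}.$$
In the full bisection tree, a generation with lengths of order $x$ has $O(n/x)$ intervals. Summing $(np/x)\min\{1,(px/u^2)^2\}$ over dyadic $x$ gives $O(np^2/u^2)$. $\square$

**Lemma 6.** *Assume A1, or A2 and A3. There is $c_*>0$ with the following property. Fix $c,\eta\in(0,1)$, and let $L$ be a deterministic integer in $[n^c,n^{1-c}]$. Then w.h.p.*
$$Q(\lambda)\ge c_*np/L\quad\text{for all }\lambda\text{ with }\ \lambda W\big((1-\eta)\log L\big)\le c_*\sqrt{pL}.$$

*Proof.* Take $\lfloor(n-1)/L\rfloor$ consecutive blocks of length $L$. We have $\mathsf E\|S_L\|^2\ge c'pL$ and $\mathsf E\|S_L\|^4\le C(pL)^2$, using (8) under A2. By the Paley–Zygmund inequality, each block has noise sum of norm at least $c''\sqrt{pL}$ with probability bounded away from zero. For non-adjacent blocks, the covariances of these events tend to zero uniformly. By Chebyshev's inequality, w.h.p. a fixed positive fraction of the blocks have this property.

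Put $N=\lceil L^{1-\eta/2}\rceil$. By Lemma 3(iii), each block has a date $a$ among its first $N$, and a date $a'$ among its last $N$, with weights at most $W((1-\eta)\log L)$. Trimming the block to $(a,a']$ changes its noise sum by at most $2h\sqrt N=o(\sqrt{pL})$. For small $c_*$, Lemma 1(i) gives $Q(a,a']\ge(c''/2)^2p$ on each of the blocks above. Sum over these blocks. $\square$

Under A1, apply Lemma 6 with $\eta=1/2$ and $L=\lceil C\lambda_0^2/p\rceil$ for a large $C$, and use Lemma 4(ii). For deterministic $\lambda_0$ with $n^c\le\lambda_0^2/p\le n^{1-c}$, this gives
$$\inf_{\lambda\le\lambda_0}Q(\lambda)\ge c'np^2/\lambda_0^2\quad\text{w.h.p.} \tag{10}$$

### Proof of Theorem 1

**A general upper bound.** Assume only A1. Let $\lambda>0$ and the integer $\ell\in[n^c,\Delta/2)$ be deterministic. Let $Z_{kj}$ be the largest score over $0<|t-\tau_k|\le2^j\ell$, so that $m_{kj}=\min\{w_{\tau_k},W(Z_{kj})\}$.

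By Lemma 3, w.h.p. all $Z_{kj}$ lie in $[\frac c2\log n,2\log n]$. Lemma 4(ii) then gives
$$0\le m_{kj}-m_{k,j+1}\le C(Z_{k,j+1}-Z_{kj})/\rho,\qquad m_{kJ}\le C .$$
The two tail bounds of Lemma 3(ii) give $\mathsf E(Z_{k,j+1}-Z_{kj})^2\le C$.

Use the grid of Lemma 5 with $u=\lambda W(2\log n)\asymp\lambda$. W.h.p. it meets the hypothesis of Lemma 2, because $u\le\lambda w_t$ off $\mathcal M^*$ and $S=\tilde S$ on $\mathcal M^*$. Lemma 2 and Markov's inequality yield
$$Q(\lambda)\le Cb^2\sum_kd_k+O_P\Big(\frac{s\lambda^2}{\rho^2\ell}+\frac{s\lambda^2}\Delta+\frac{np^2}{\lambda^2}+s(p+\log n)\log n\Big). \tag{11}$$

**Upper bound in (a).** The hypothesis says that $(\mathcal E/(sp))^3\ge n^{\eta_0}$. Put
$$\ell=\lceil\mathcal E/(sb^2)\rceil,\qquad\lambda_0^2=np^2/\mathcal E .$$
For large $n$ we have $b^2\le\rho\le2p\log n$, so $\ell\ge n^{\eta_0/4}$. The definition of $\mathcal E$ gives
$$\frac{s\ell}n\asymp\Big(\frac{sp}{\mathcal E\rho}\Big)^2\to0,\qquad \ell b^2\asymp\frac{\lambda_0^2}{\rho^2\ell}\asymp\frac{\mathcal E}s,\qquad\frac{s\lambda_0^2}\Delta\le\frac{C(sp)^2}{\mathcal E}. \tag{12}$$
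In particular $\ell=o(\Delta)$. Since $d_k\le\ell$, every term of (11) at $\lambda_0$ is $O_P(\mathcal E)$.

**Lower bound in (a).** We have $\lambda_0^2/p=np/\mathcal E\le n^{1-\eta_0/3}$. Also $\lambda_0^2/p\asymp\ell\,\mathcal E\rho^2/(sp)\gg\ell$. So (10) gives $Q(\lambda)\ge c\mathcal E$ for all $\lambda\le\lambda_0$, w.h.p.

For larger $\lambda$, fix $\eta>0$. Choose $x$ with $2e^{-x}\le\eta$, and then an integer $K\ge2$ with $\exp(-Ke^{-x-1})\le\eta$. Put $z=\log\ell+x$ and $\ell'=K\ell$.

Since $b^2=o(\rho)$, Lemma 4 gives $\max_k\mathrm P(Z_{\tau_k}>z)\to0$. By Lemma 3(ii), for each $k$ and large $n$, the following holds with probability at least $1-3\eta$: all scores within $\ell$ of $\tau_k$ are at most $z$, and some score within $\ell'$ is at least $z+1$. On this event,
$$\gamma_k\ge W(z)-W(z+1)\ge c/\rho .$$
By Markov's inequality, it occurs for at least half of the $k$ with probability at least $1-6\eta$.

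W.h.p. $h^2=o(\mathcal E/s)$. So Lemma 1(ii) and (12) give a loss of at least $c_\eta\mathcal E/s$ near each such $\tau_k$, for all $\lambda\ge\lambda_0$. These windows are disjoint, and (a) follows.

**Part (b).** Take $\ell=\lceil C\log n\rceil$ with $C$ large. Both sets of weights are at least one. Since $\inf_p\mathrm P(\chi_p^2\ge p)>0$, w.h.p. every $\tau_k$ has a weight equal to one within distance $\ell$. Then all $m_{kj}=1$. Apply Lemmas 2 and 5 with $u=\lambda=\sqrt{np/s}$, and use $d_kb^2\le C(p+\log n)\log n$. $\square$

### Proof of Theorem 2

Let $\psi$ be the claimed limit, put $\lambda_0^2=np^2/n^\psi$, and fix a small $\eta>0$. Here $b^2\asymp\rho=n^{\nu/2+o(1)}$.

**Upper bound.** Apply (11) at $\lambda_0$ with $\ell=\lceil n^{\min(\bar r,1)-\eta}\rceil$.

If $r<1/3$, then $d_kb^2\le n^{1/3+\nu/2+o(1)}\le n^{\psi+o(1)}$. If $r\ge1/3$, Lemmas 3(ii) and 4(iii) show that w.h.p. each $\tau_k$ has the largest score in its window, so $d_k=0$.

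The other four terms of (11) have exponents
$$1+\nu-\psi-\min(\bar r,1)+\eta,\qquad2\nu-\psi,\qquad\psi,\qquad\nu .$$
Each is at most $\psi+\eta$.

**Lower bound.** Since $U_n=0$, we always have $Q^*\ge\|S_n\|^2/n$, which is $\chi_p^2$. This settles the case $\psi=\nu$.

Otherwise $\psi=(1+\nu-\bar r)/2>\nu$, and $1+\nu-\psi=\psi+\bar r$ lies in $(0,1)$. So (10) gives $Q(\lambda)\ge cn^\psi$ for $\lambda\le\lambda_0$.

For $\lambda\ge\lambda_0$, choose $k$ with $\|\delta_k\|=b$, and put $\ell=\lceil n^{\bar r}\rceil$ and $\ell'=\lceil n^{\bar r+\eta}\rceil$. W.h.p. all scores within $\ell$ of $\tau_k$ are at most $z=(\bar r+\eta/2)\log n$, and some score within $\ell'$ exceeds $z+1$. Hence $\gamma_k\ge c/\rho$, and for $\eta<\psi-\nu$,
$$\lambda_0^2\gamma_k^2/\ell'\ge n^{\psi-\eta+o(1)}\gg h^2 .$$
Also $\ell b^2\ge n^{\psi+o(1)}$, because $\bar r\ge1/3$. Lemma 1(ii) completes the proof. $\square$

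### Proof of Theorem 3

Put $g_0=0$ if $W(\infty)>0$, and $g_0=g$ otherwise. Then $W(z)=e^{-g_0z+o(z)}$. When $W(\infty)=0$, this follows by summing the gaps in A3 if $g>0$, and by bounding $W(z)$ below by one gap if $g=0$.

In both cases $\psi=(1+2g_0)/(3+2g_0+2g)$. Set
$$\ell=\lceil n^\psi\rceil,\qquad L=\lceil n^{1-\psi}\rceil,\qquad\lambda_0=n^{\psi(1+g)}=n^{(1-\psi)(1/2+g_0)},$$
and fix a small $\eta>0$.

**Upper bound.** Take $\lambda=n^\eta\lambda_0$. Add to $\Gamma_0$ the multiples of $L$ and all $t\notin\mathcal M^*$ with $Z_t>\log L$. This grid has $O_P(n^\psi)$ cells, each of energy at most $h^2$. Off the grid, w.h.p.,
$$\|S_t-\tilde S_t\|\le h\sqrt L\le\lambda W(\log L)\le\lambda w_t ,$$
so Lemma 2 applies. By Lemma 3 and A3, w.h.p. $m_{kJ}\le W(\log L)$ and
$$m_{k0}-m_{kJ}\le W((1-\eta)\log\ell)-W(2\log n)\le\ell^{-g(1-\eta)}n^{o(1)} .$$
The sum over $j$ in Lemma 2 is at most $(m_{k0}-m_{kJ})^2/\ell$. Also $d_k\le\ell$. Hence $Q(\lambda)\le n^{\psi+O(\eta)}$ w.h.p.

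**Lower bound.** Put $\lambda_1=\lambda_0n^{-(1+g_0)\eta}$. Then $\lambda_1W((1-\eta)\log L)=o(\sqrt L)$. By Lemma 6, w.h.p. $Q(\lambda)\ge cn^\psi$ for all $\lambda\le\lambda_1$.

For $\lambda\ge\lambda_1$, put $\ell'=\lceil n^{\psi+\eta}\rceil$ and $z=(\psi+\eta/2)\log n$. The law of $w_{\tau_k}$ does not depend on $n$, so $\mathrm P(W(\infty)<w_{\tau_k}<W(z))\to0$. Together with Lemma 3, this shows that w.h.p. every $k$ with $w_{\tau_k}>W(\infty)$ has
$$\gamma_k\ge W(z)-W(z+1)\ge n^{-g\psi-O(\eta)} .$$
For such $k$, Lemma 1(ii) gives $Q(\lambda)\ge n^{\psi-O(\eta)}$. Since $\eta$ is arbitrary, the theorem follows. $\square$

### Proof of Theorem 4

**A decoupling bound for (a).** We claim that w.h.p. the following holds for all $\lambda$ with $\widehat{\mathcal M}(\lambda)\ne\emptyset$. Whenever $1\le a<t<a'<n$ and $\hat\mu(\lambda)$ is constant on $(a,a']$, the bridge over $[a,a']$ satisfies
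$$|\langle U_i,B_t\rangle|\le C\|U_i\|\sqrt{q\log n}+1,\qquad i\in\{a,a'\}. \tag{13}$$

Fix $a,a'$ and $v=(v_0,v_1,v_2)\in[0,\infty)^3$. Modify (1) by requiring $\theta$ to be constant on $(a,a']$. Use the penalty coefficients $v_1$ at $a$, $v_2$ at $a'$, and $v_0w_j$ at dates $j\notin[a,a']$. Let $U^v$ be the resulting partial sums of fit minus data.

The vectors $U_a^v,U_{a'}^v$ depend only on the observations outside $(a,a']$ and on the sum of those inside. They are therefore independent of $B_t$, which is centered Gaussian with covariance at most $qI_p$. By a union bound, w.h.p.
$$|\langle U_i^v,B_t\rangle|\le C\|U_i^v\|\sqrt{q\log n}$$
for all $a,t,a'$ and all $v$ in any given deterministic set of polynomial size.

It remains to pass to all $v$. W.h.p. $n^{-4}\le R_j\le n^C$ for every $j$, so the weights lie between two fixed powers of $n$. At a fitted change point $j$, comparison with the constant fit $\bar Y$ gives
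$$\lambda w_j=\|U_j\|\le\sqrt n\,\|\hat\mu-Y\|\le\sqrt n\,\|Y-\bar Y\|\le n^C .$$
Thus $U=U^v$ for $v=(\lambda,\lambda w_a,\lambda w_{a'})$, and this $v$ lies in a cube of polynomial side.

Changing every penalty coefficient by at most $u$ changes the criterion by a $2u\sqrt n$-Lipschitz function. By strong convexity, the minimizer moves by at most $2u\sqrt n$, and each $U_i^v$ by at most $2un$. Since $\|B_t\|\le h\sqrt n$, a net of the cube with mesh $n^{-C'}$, for large $C'$, proves (13).

**Part (a).** Choose $\max(r,r^*-\eta)<\zeta<\zeta'<r^*$. Put $\ell=\lceil n^\zeta\rceil$, $\ell'=\lceil n^{\zeta'}\rceil$ and $z=\frac12(\zeta+\zeta')\log n$. Fix $k$ with $\|\delta_k\|=b$.

Call a date *cheap* if its score is at least $z+1$. By Lemmas 3 and 4, w.h.p. every run of $\ell'$ dates contains a cheap one, and all scores within $\ell$ of $\tau_k$ are at most $z$.

Suppose that $d_H(\widehat{\mathcal M}(\lambda),\mathcal M^*)\le\ell$ for some $\lambda$. Among the fitted change points within $\ell$ of $\tau_k$, either the first is at most $\tau_k$ or the last is at least $\tau_k$. The two cases are symmetric under time reversal. So assume that the first, $a'$, is at most $\tau_k$.

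Put $\Lambda=\|U_{a'}\|=\lambda w_{a'}\ge\lambda W(z)$. By (2) and Lemma 4(ii),
$$\|U_t\|\le\lambda W(z+1)\le(1-c/\rho)\Lambda\quad\text{at every cheap }t. \tag{14}$$
Choose a cheap $a\in(\tau_{k-1}+\ell,\tau_{k-1}+\ell+\ell']$. Both $\hat\mu$ and $\mu$ are constant on $(a,a']$, so (4) applies. Also $a'-a\asymp n$.

We first bound $\Lambda$ from below. Let $t_0=\lfloor(\tau_{k-1}+\tau_k)/2\rfloor$, and choose a cheap $t_1$ within $\ell'$ of $t_0$. By (4) and (14), $\|B_{t_1}\|\le2\Lambda$. The vector $B_{t_1}$ differs by $O(h\sqrt{\ell'})$ from the bridge over $[\tau_{k-1},\tau_k]$ at $t_0$. The latter does not depend on $\lambda$. It is $N(0,\sigma_n^2I_p)$ with $\sigma_n^2\asymp n$, so its norm exceeds $\sqrt{np}/\log n$ w.h.p. Hence
$$\Lambda\ge\sqrt{np}/(4\log n).$$

Now choose a cheap $t_2\in[a'-\ell',a')$. By (4), (13) and $\|U_a\|\le\Lambda$,
$$\Lambda\|U_{t_2}\|\ge\langle U_{a'},U_{t_2}\rangle\ge\Lambda^2(1-C\ell'/n)-C\Lambda\sqrt{\ell'\log n}-1 .$$
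Combining this with (14) and $\rho\le2\sqrt p\log n$ gives
$$c\le C\rho\ell'/n+C(\log n)^{5/2}\sqrt{\ell'/n}.$$
The right side tends to zero because $\zeta'<1-\nu/2$. This contradiction proves (a).

**Parts (b) and (c).** In (b), $b^2\asymp\rho\gg1+p/n$. So in both parts we can choose $\omega_n\to0$ with $\omega_n^2b^2/(1+p/n)\to\infty$. Put $\lambda=\omega_nnb$. In both parts, w.h.p. all $w_{\tau_k}\asymp1$. Put $\Lambda=\lambda\max_kw_{\tau_k}$.

Let $\theta$ minimize the criterion in (1) among sequences with jumps only in $\mathcal M^*$. From now on, let $U_t=\sum_{i\le t}(\theta_i-Y_i)$. The conditions (2) hold at the $\tau_k$ and at $n$. On each true segment, therefore, w.h.p.
$$\|\theta_t-\mu_t\|\le C(\lambda/n+h/\sqrt n)=o(b).$$
So all $s$ jumps of $\theta$ are nonzero, and $U_{\tau_k}=\lambda w_{\tau_k}(e_k+o(1))$. It remains to check that $\|U_t\|\le\lambda w_t$ for $t\notin\mathcal M^*$, since then $\theta=\hat\mu$.

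On $[\tau_k,\tau_{k+1}]$, write $U_t=A_t-B_t$ as in (4), where $A_t$ is the linear part. Under B2, $\|U_{\tau_k}-U_{\tau_{k+1}}\|\ge c\Lambda$. This also holds on the two end segments, since $U_0=U_n=0$. Thus
$$\|A_t\|^2\le\Lambda^2-x(1-x)\|U_{\tau_k}-U_{\tau_{k+1}}\|^2\le\Lambda^2(1-cq/n).$$

Let $\Pi$ be the projection onto the span of the $s+1$ segment averages of $Y$. Applying $\Pi$ to the levels of $\theta$ cannot increase the criterion. By uniqueness those levels lie in the span, and hence so does $A_t$. The span is independent of the bridges, so
$$\mathsf E\sum_{t:\,q\ge1}\|\Pi B_t\|^4/q^4\le C\sum_{q\ge1}q^{-2}.$$
It follows that $\max_t\|\Pi B_t\|/q=O_P(1)$. Using (3), we obtain, uniformly in $t$ and w.h.p.,
$$\|U_t\|^2\le\Lambda^2-q\{c\Lambda^2/n-O_P(\Lambda)-4h^2\}\le\Lambda^2(1-c'q/n). \tag{15}$$
The last step uses $\Lambda/n\to\infty$ and $\Lambda^2/n\gg n+p$. With uniform weights $\Lambda=\lambda$, which proves (c).

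For (b), choose $r^*<\zeta<\zeta'<\min(r,2)$. By Lemma 4(iii), w.h.p. $\Lambda\le\lambda W(\zeta'\log n)$. Under B2, there are two cases.

- The $O(n^\zeta)$ dates with $1\le q\le n^\zeta$ w.h.p. all have scores below $\zeta'\log n$. At these dates, $\lambda w_t\ge\Lambda\ge\|U_t\|$.
- At the other dates, $\lambda w_t\ge\lambda W(2\log n)\ge\Lambda(1-C\log n/\rho)$. Here $q/n>n^{\zeta-1}\gg\log n/\rho$, so (15) gives $\|U_t\|\le\lambda w_t$.

Finally, let $\nu=0$, without B2. Then $\zeta>1$, so w.h.p. all scores outside $\mathcal M^*$ are at most $\zeta\log n$. By Lemma 4(ii), $\lambda w_t-\Lambda\ge c\lambda\log n/\rho\gg h\sqrt n$. Since $\|U_t\|\le\Lambda+h\sqrt n$ by (3) and (4), the conditions (2) hold again. $\square$
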